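# The Price of Integer Break Points in Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note studies appointment scheduling for $n$ jobs in a given order on one processor, with bounded integer random durations. Ge, Wan, Wang and Zhang [2011] proved that piecewise linear costs with integer break points admit an integer optimal schedule, and proposed such costs as a model for general ones. We determine how much this model can lose. When all jobs have the same quadratic costs, the worst-case ratio between the best integer schedule and the best real schedule is $\Theta(n^{2/3})$ for correlated durations, $\Theta(n^{1/2})$ for independent durations and $\Theta(n^{1/3})$ for i.i.d. durations. We give matching bounds for every pair of convex power costs shared by the jobs and every uniform refinement of the integer grid. If the underage exponent exceeds one, $\Theta(n/\epsilon)$ equally spaced break points per unit of time are necessary and sufficient for a small relative error $\epsilon$. In contrast, with a common linear underage cost and job-dependent overage costs of degree at most $b$, the worst-case ratio is $\Theta(2^b)$ for every $n\ge2$.

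**Subject Classifications:** Scheduling; Stochastic Programming; Integrality Gap; Rounding

**Area of Review:** Optimization

## 1 Introduction

We consider the appointment scheduling model of Begen and Queyranne [2011] and Ge et al. [2011]. Jobs with random integer durations are served in a fixed order, and each receives an appointment time in advance. A job that ends before the next appointment leaves the processor idle and incurs an underage cost. A job that ends after it delays the next job and incurs an overage cost. The goal is to minimize the expected total cost.

In clinics and operating rooms, one long delay is often worse than several short ones, so nonlinear costs are natural. Ge et al. [2011] handle them through piecewise linear functions with integer break points. Any cost function agrees with such a function on the integers, and their Theorem 1 shows that the resulting problem has an integer optimal solution. Their model therefore yields the best *integer* schedule for arbitrary costs. They also suggest that it approximates general costs well, but do not bound the loss against unrestricted appointment times.

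Our aim is to determine this loss. It arises because, under a strictly convex underage cost, a buffer can be almost free when it is spread over many jobs. An integer schedule must either concentrate the buffer, which is expensive, or omit it and let delays persist. Our results relate to Ge et al. [2011] as follows:

- Ge et al. show that integer schedules lose nothing for piecewise linear costs with integer break points. For underage cost $v^a$ and overage cost $v^b$, with $a,b\ge1$, we show that the worst-case ratio is $\Theta(n^\theta)$, with the exponents below. These are instances of a formula for a wider class of convex costs (Theorem 1).

  | Durations | Exponent $\theta$ | $a=b=2$ |
  |---|---|---|
  | correlated | $b(a-1)/(a+b-1)$ | $2/3$ |
  | independent | $(a-1)/a$ | $1/2$ |
  | i.i.d. | $(a-1)/(a+1)$ | $1/3$ |

- Their method also applies with $m$ equally spaced break points per unit of time. For the same costs with $a>1$, the ratio is then $\Theta((n/m)^\theta)$ if $m\le n$ and $1+\Theta(n/m)$ if $m\ge n$ (Corollary 1 and Theorem 2). Thus no fixed refinement gives a bounded ratio.

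- They single out the *P-uniform* class, in which the underage cost is linear with a common slope. For overage costs of degree at most $b$ and $n\ge2$, the worst-case ratio in this class lies between $2^{b-1}$ and $e2^{b+1}$. If instead all costs are arbitrary nonnegative multiples of $v^a$, it is exactly $(n+1)^{a-1}$ (Theorem 3).

Section 2 gives the model and the main theorem. Sections 3 and 4 prove its lower and upper bounds. Section 5 treats fine grids and job-dependent costs, and Section 6 concludes.

We briefly review the closest work. Begen and Queyranne [2011] proved integrality for linear costs. Quadratic and other convex losses have been studied in continuous time by Kemper et al. [2014], Vink et al. [2015] and Jafarnia-Jahromi and Jain [2017], while Kaandorp and Koole [2007] optimize over a grid. Proximity theorems, such as those of Hochbaum and Shanthikumar [1990] and Moriguchi et al. [2017], bound the distance between minimizers at different resolutions, but not the ratio of their costs. We know of no earlier bounds on the growth of this ratio in appointment scheduling. Three of our tools are standard, and we include their short proofs: rounding with a common random threshold (see Bertsimas et al. [1999]), a drift bound in the style of Kingman [1962], and a moment bound of the type in Rosenthal [1970].

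## 2 The Model and the Integrality Gap

Let $p=(p_1,\dots,p_n)$ be the durations. The appointment times are $A_1=0,A_2,\dots,A_{n+1}$, where $A_{n+1}$ is the planned end of the session. A schedule is described by its allowances $x_i=A_{i+1}-A_i$. The wait and the idle time following job $i$ are
$$W_i=(W_{i-1}+p_i-x_i)^+,\qquad I_i=(x_i-p_i-W_{i-1})^+,\qquad W_0=0. \tag{1}$$
For a vector $v$ and an interval $J=(k,i]=\{k+1,\dots,i\}$, write $v(J)$ or $v(k,i]$ for $\sum_{j\in J}v_j$. Unrolling (1) gives
$$W_i=\max_{0\le k\le i}(p-x)(k,i],\qquad I(0,n]=\max_{0\le i\le n}(x-p)(0,i]. \tag{2}$$
The cost in scenario $p$ is $f(x,p)=\sum_i\{u_i(I_i)+o_i(W_i)\}$, and the objective is $g(x)=E f(x,p)$. The following assumption holds throughout.

**Assumption 1.** The durations are bounded nonnegative integers. The functions $u_i$ and $o_i$ are non-decreasing and vanish at $0$.

Let $h=1/m$ for a positive integer $m$, and define
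$$\mathrm{OPT}=\inf_{x\in\mathbb R^n}g(x),\qquad \mathrm{OPT}_h=\inf_{x\in(h\mathbb Z)^n}g(x).$$
Requiring $x\ge0$ changes neither value. Indeed, replacing $A_i$ by $\max_{k\le i}A_k$ preserves all start times and increases no wait.

For a cost function $F$, let $\hat F$ be its linear interpolant on $h\mathbb Z$, and let $\hat g$ be the objective with interpolated costs. The next lemma is a form of Theorem 1 of Ge et al. [2011].

**Lemma 1.** $\mathrm{OPT}_h=\inf_{x\in\mathbb R^n}\hat g(x)$.

**Proof.** Call $T:\mathbb R\to\mathbb R$ a *time change* if it is non-decreasing, $T(0)=0$ and $T(v+1)=T(v)+1$. A time change commutes with maxima and with adding a duration. Applying it to the appointment times therefore applies it to all start and completion times.

Take $T(v)=h\lfloor v/h+U\rfloor$ with $U$ uniform on $[0,1)$. Each wait and idle time moves to an adjacent grid point, with its mean preserved. The expected cost of the rounded schedule is thus $\hat g(x)$. Finally, $\hat g=g$ on the grid. □

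For the main theorem, all jobs share the same costs.

**Assumption 2.** $u_i=u$ and $o_i=o$ for all $i$. Both functions are convex, $u(1)=o(1)=1$, and for some $\kappa\ge2$ we have $u(2v)\le\kappa u(v)$ and $o(2v)\le\kappa o(v)$ for all $v\ge0$.

**Assumption 3.** Either (a) $u(v)\le\kappa o(v)$ for all $v\ge1$, or (b) $u(v)/o(v)$ is non-decreasing on $(0,1]$.

The *gap* of a class of instances is the least $\Gamma\ge1$ such that $\mathrm{OPT}_h\le\Gamma\cdot\mathrm{OPT}$ throughout the class. For fixed $u,o,n,h$, let $\Gamma_{\rm cor}$, $\Gamma_{\rm ind}$ and $\Gamma_{\rm iid}$ be the gaps over arbitrary, independent and i.i.d. durations. Multiplying $u$ or $o$ by a positive constant changes these gaps by at most a constant factor.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$, or on the exponents for power costs. Define
$$\varphi(s)=u(s)/s,\qquad D(s)=\varphi(h)/\varphi(s).$$
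Thus $D(s)$ is the factor by which idle time costs more in pieces of size $h$ than in pieces of size $s$.

**Theorem 1.** Under Assumptions 1–3,
$$\begin{aligned}
\Gamma_{\rm cor}&\asymp 1+\sup_{0<s\le h}\min\{D(s),\,o(ns)\},\\
\Gamma_{\rm ind}&\asymp 1+\sup_{0<s\le h}\min\{D(s),\,ns\},\\
\Gamma_{\rm iid}&\asymp 1+\sup_{0<s\le h}\min\{\sqrt{D(s)},\,ns\}.
\end{aligned}$$
Assumption 3 is not needed for the lower bounds or for the upper bound on $\Gamma_{\rm iid}$.

Before proving the theorem, we record two consequences.

**Corollary 1.** If $u(v)=v^a$ and $o(v)=v^b$ with $a,b\ge1$, and $nh\ge1$, then
$$\Gamma_{\rm cor}\asymp(nh)^{\frac{b(a-1)}{a+b-1}},\qquad \Gamma_{\rm ind}\asymp(nh)^{\frac{a-1}{a}},\qquad \Gamma_{\rm iid}\asymp(nh)^{\frac{a-1}{a+1}}.$$

**Proof.** Assumption 3(a) holds if $a\le b$, and 3(b) holds if $a\ge b$. Substitute $D(s)=(h/s)^{a-1}$ and equate the two terms of each minimum. □

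**Corollary 2.** Under Assumptions 1–3 and for fixed $h$, each of the three gaps is bounded in $n$ if and only if $u'(0+)>0$.

**Proof.** If $u'(0+)>0$, then $D$ is bounded. Otherwise $D(s)\to\infty$ as $s\to0$, and we take $s=n^{-1/2}$. □

We will use the following facts for $F\in\{u,o\}$ without comment. The function $F$ is continuous and strictly increasing, and $F(v)/v$ is non-decreasing. Hence $F(v)\le v$ on $[0,1]$ and $F(v)\ge v$ on $[1,\infty)$. Also $F(v+w)\le\kappa(F(v)+F(w))$, and $F(\lambda v)\le\kappa\lambda^{\log_2\kappa}F(v)$ for $\lambda\ge1$.

## 3 Lower Bounds

Our examples have durations in $\{0,1\}$. Adding the same positive integer to all durations leaves both optimal values unchanged, so they also describe jobs that occasionally overrun by one unit. We need a drift bound, which will be used again in Section 4.

**Lemma 2.** Let $0<\rho\le\eta\le1$. Let $\xi_j$ be i.i.d. copies of a bounded nonnegative integer variable $\xi$ with $E\xi\le\rho/(8\kappa^2)$. Independently, let $t_j$ be i.i.d., equal to $\eta$ with probability $\rho/\eta$ and to $0$ otherwise. If $Q_0=0$ and $Q_j=(Q_{j-1}+\xi_j-t_j)^+$, then
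$$\sum_{j=1}^nE\,o(Q_j)\lesssim n\,E[\xi\, o(\xi)]/\rho .$$

**Proof.** Let $\Phi(v)=\eta\sum_{l\ge0}o((v-l\eta)^+)$, so that $\Phi(v)-\Phi((v-\eta)^+)=\eta\,o(v)$. For $\xi\ge1$ we have $\eta\lceil\xi/\eta\rceil\le2\xi$, and therefore
$$\Phi(v+\xi)-\Phi(v)\le2\xi\,o(v+2\xi)\le2\kappa^2\xi\,(o(v)+o(\xi)).$$
Since $P(\xi=0)\ge1/2$, it follows that
$$E[\Phi(Q_j)-\Phi(Q_{j-1})]\le-\tfrac{\rho}{4}E\,o(Q_{j-1})+2\kappa^2E[\xi\,o(\xi)].$$
Sum over $j=1,\dots,n+1$ and use $\Phi\ge0=\Phi(0)$. □

**Proof of the lower bounds in Theorem 1:** Fix $s\in(0,h]$. Gaps are at least $1$, so we may assume $ns\ge6$. Replacing $s$ by $1/\lceil2/s\rceil$ does not decrease $D(s)$, and changes $ns$ and $o(ns)$ by constant factors. Hence we may take $s=1/L$ for an integer $L$ with $2\le L\le n/2$. Under a grid schedule every idle time lies in $h\mathbb Z$, so $u(I_i)\ge\varphi(h)I_i$.

*Correlated and independent durations.* Fix an integer $k$ with $1\le k\le n/(2L)$. With probability $u(s)\le1/2$, the jobs $1,L+1,\dots,(k-1)L+1$ have duration $1$ and the others have duration $0$. Otherwise all durations are $0$.

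Give allowance $s$ to the first $kL$ jobs and $0$ to the rest. This costs at most $kL$ in the first scenario and $kL\,u(s)$ in the second, so $\mathrm{OPT}\le2k\varphi(s)$.

Now take a grid schedule $x\ge0$. If $x(0,n]\ge k/2$, the second scenario contributes at least $k\varphi(h)/4$ to $g(x)$. Otherwise $W_i\ge k/2$ for all $i\ge kL$ in the first scenario, which contributes at least $u(s)\,o(k/2)\,n/2$. Thus
$$\mathrm{OPT}_h\ge\min\Big\{\frac{D(s)}8,\ \frac{ns\,o(k/2)}{4k}\Big\}\,\mathrm{OPT}.$$
Taking $k=\lfloor ns/2\rfloor$ gives the bound on $\Gamma_{\rm cor}$. For $k=1$ only one duration is random, which gives the bound on $\Gamma_{\rm ind}$.

*I.i.d. durations.* Let each duration be $1$ with probability $q=s\,u(s)/(8\kappa^2)$ and $0$ otherwise. Under the constant allowance $s$, every idle time is at most $s$. Lemma 2 with $\rho=\eta=s$ then gives $\mathrm{OPT}\lesssim n\,u(s)$.

Let $R=\min\{\sqrt{D(s)},ns\}$. We may assume $R\ge4$. Put $B=\lfloor R/(4s)\rfloor$, so that $R/(8s)\le B\le n/4$. Since $R\,u(s)\le\sqrt{\varphi(h)s\,u(s)}\le1$, we have $qB\le1/128$. Form $\lfloor n/(2B)\rfloor\ge n/(4B)$ disjoint blocks of $2B$ consecutive jobs, and take a grid schedule $x\ge0$.

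Suppose at least half of the blocks have total allowance at least $1/2$. By (2), the expected total idle time is at least $n/(16B)-nq\ge n/(32B)$. Hence
$$g(x)\ge\frac{n\varphi(h)}{32B}\ge\frac{n\,u(s)D(s)}{8R}\ge\frac{R\,n\,u(s)}8 .$$
Otherwise at least half of the blocks have total allowance below $1/2$. In each of these, with probability at least $qB/2$, one of the first $B$ jobs has duration $1$. Then $W_i\ge1/2$ for the last $B$ jobs of the block. Hence $g(x)\gtrsim nqB\gtrsim R\,n\,u(s)$. In both cases $g(x)\gtrsim R\cdot\mathrm{OPT}$. □

## 4 Rounding and Matching Upper Bounds

We begin with a moment bound.

**Lemma 3.** If $Y_l$ are finitely many independent nonnegative variables with $\sum_lP(Y_l>0)\lesssim1$, then $E\,o(\sum_lY_l)\lesssim\sum_lE\,o(Y_l)$.

**Proof.** Let $N_l$ count the positive variables other than $Y_l$. Comparing the sum with its largest term gives $o(\sum_lY_l)\le\kappa\sum_l(1+N_l)^{\log_2\kappa}o(Y_l)$. Now $N_l$ is independent of $Y_l$, and $Ee^{N_l}\le\exp((e-1)\sum_jP(Y_j>0))\lesssim1$. □

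Fix a real schedule $x$ with cost $c=g(x)$. We may assume $c>0$, since otherwise $x=p$ is integer. The symbols $W_i$ and $I_i$ refer to $x$ unless another schedule is indicated.

The main idea is to use one cheap scenario to separate $x$ into an integer base and a nonnegative buffer. Choose a scenario $z$ with $f(x,z)\le c$. Let $w_i$ and $\sigma_i$ be its waits and idle times, and let $r_i$ be an integer nearest to $w_i$. Then
$$x_i=z_i+\sigma_i+w_{i-1}-w_i .$$
The buffer is $\sigma$, and the integer base is $y_i=z_i+r_{i-1}-r_i$. For every scenario $p$ and interval $J=(k,i]$, (2) gives
$$(p-y)(J)=(p-x)(J)+\sigma(J)+(w_k-r_k)+(r_i-w_i)\le W_i+\sigma(J)+\tfrac12+r_i-w_i. \tag{3}$$
Define the integer variables $V_i=r_i+\lfloor4W_i\rfloor$ and the local costs
$$c_j=E[u(I_j)+o(W_{j-1})+o(W_j)]+u(\sigma_j)+o(w_{j-1})+o(w_j).$$
We have $\sum_jc_j\le4c$. Since $r_i\le2w_i$, we also have $\sum_iE\,o(V_i)\lesssim c$.

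**Lemma 4.**

(i) $(p-y)(J)\le V_i+\lfloor4\sigma(J)\rfloor$ for every $J=(k,i]$.

(ii) $E|p_j-y_j|\lesssim c_j$.

(iii) $E\,u((y_j-p_j)^+)\lesssim c_j$ if Assumption 3(a) holds, or if the durations are independent and $c_j\le o(1/4)/2$.

**Proof.** (i) The number $N=(p-y)(J)-r_i$ is an integer. If $N\ge1$, then (3) gives $N/2\le W_i+\sigma(J)$. Hence $N\le\lfloor4W_i\rfloor$ or $N\le\lfloor4\sigma(J)\rfloor$.

(ii) The integer $N=|p_j-y_j|$ satisfies
$$N\le|p_j-x_j|+|x_j-y_j|\le I_j+W_{j-1}+W_j+\sigma_j+w_{j-1}+w_j .$$
One of these six terms is at least $N/6$, and its cost is $\gtrsim\min\{u(N),o(N)\}\ge N$.

(iii) Under Assumption 3(a), the last minimum is at least $u(N)/\kappa$, which proves the claim. In the other case $w_{j-1},w_j<1/4$, so $y_j=z_j$. The event $\{W_{j-1}<1/4\}$ has probability at least $1/2$ and is independent of $p_j$. On this event $y_j-p_j\le I_j+W_{j-1}+w_j\le I_j+1/2$. By integrality, $(y_j-p_j)^+\le2I_j$ there, and the claim follows. □

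Next we move a chosen part of the buffer to the grid. Given a vector $\alpha$ with $\alpha_j\in\{0,\sigma_j\}$, define $t^\alpha\in(h\mathbb Z)^n$ by $t^\alpha(0,i]=h\lfloor8\alpha(0,i]/h\rfloor$. Then, for all intervals $J$,
$$t^\alpha(J)\ge\lfloor8\alpha(J)\rfloor,\qquad \sum_ju(t^\alpha_j)\lesssim c+\varphi(h)\,\alpha(0,n]. \tag{4}$$
The first inequality follows from the superadditivity of the floor and $\mathbb Z\subseteq h\mathbb Z$. For the second, note that $t_j^\alpha\le8\alpha_j+h$. If $\alpha_j\ge h$, then $u(t_j^\alpha)\lesssim u(\sigma_j)$. Otherwise $u(t_j^\alpha)\le t_j^\alpha\varphi(9h)\lesssim t_j^\alpha\varphi(h)$.

The $j$th idle time of $y+t^\alpha$ is at most $t_j^\alpha+(y_j-p_j)^+$. Therefore, when Lemma 4(iii) applies to every $j$,
$$g(y+t^\alpha)\lesssim c+\varphi(h)\,\alpha(0,n]+\sum_iE\,o(W_i(y+t^\alpha)). \tag{5}$$

The next lemma bounds the effect of discarding the small pieces of the buffer. This is where correlated and independent durations differ.

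**Lemma 5.** Let $0<s\le1$ and $\alpha_j=\sigma_j\mathbf 1\{\sigma_j>s/16\}$. Let $t$ be any vector with $t(J)\ge\lfloor8\alpha(J)\rfloor$ for all intervals $J$. Then there is a random variable $Z\in[0,ns]$ such that $W_i(y+t)\le V_i+Z$ for all $i$, and
$$EZ\lesssim sc,\qquad nE\,o(Z)\lesssim o(ns)\,c .$$
If the durations are independent and $c\le1$, then also $nE\,o(Z)\lesssim ns\,c$.

**Proof.** We have $4\sigma(J)\le\max\{8\alpha(J),s|J|/2\}$. By Lemma 4(i),
$$(p-y-t)(J)\le V_i+\lfloor s|J|/2\rfloor\qquad\text{for }J=(k,i]. \tag{6}$$
Let $L=\lfloor1/s\rfloor$. The last term of (6) vanishes when $|J|\le L$. Among the $L$ residue classes of $\{1,\dots,n\}$ modulo $L$, some possibly empty class $\Lambda$ satisfies $\sum_{l\in\Lambda}E\,o(V_l)\lesssim c/L\lesssim sc$. For $l\in\Lambda$, let
$$Y_l=\max\{(p-y-t)(k,l]:\ (l-L)^+\le k\le l\},$$
so that $0\le Y_l\le V_l$.

Cut any interval $(k,i]$ after each element of $\Lambda$. Every piece has at most $L$ jobs. A piece ending at $l\in\Lambda$ contributes at most $Y_l$ to $(p-y-t)(k,i]$, and a remaining last piece contributes at most $V_i$. Together with (2) and (6), this gives $W_i(y+t)\le V_i+Z$ for $Z=\min\{ns,\sum_{l\in\Lambda}Y_l\}$.

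Since $V_l$ is an integer, $V_l\le o(V_l)$, and so $EZ\lesssim sc$. Convexity gives $o(Z)\le Z\,o(ns)/(ns)$, which proves the second bound. Finally, the $Y_l$ depend on disjoint sets of jobs, and $\sum_lP(Y_l>0)\le\sum_lP(V_l\ge1)\lesssim sc$. The last claim follows from Lemma 3. □

**Proof of the upper bounds on $\Gamma_{\rm cor}$ and $\Gamma_{\rm ind}$:** Let $\psi(s)=o(ns)$ in the correlated case and $\psi(s)=ns$ in the independent case. We show that
$$\mathrm{OPT}_h\lesssim(D(s)+\psi(s))\,c\qquad\text{for every }s\in(0,h]. \tag{7}$$
This suffices. If $\psi(h)\le1=D(h)$, take $s=h$. Otherwise, since $D\ge1$ and $\psi(0)=0$, continuity gives an $s$ with $D(s)=\psi(s)$.

Fix $s$ and write $D=D(s)$. Note that $ns\le1+\psi(s)$. For $F\in\{u,o\}$, considering $v\le h$ and $v>h$ separately gives
$$\hat F(v)\lesssim F(v)+vF(h)/h. \tag{8}$$
Moreover,
$$vF(h)/h\le\begin{cases}D\,F(v),&v\ge s,\\ s,&v<s\end{cases} \tag{9}$$
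holds for $F=u$. Under Assumption 3(b) it also holds for $F=o$, because $o(h)/o(s)\le u(h)/u(s)$.

*Step 1: $c$ is not small.* We claim that $\mathrm{OPT}_h\lesssim Dc+ns$. Under Assumption 3(b), this follows from Lemma 1, (8) and (9). Under Assumption 3(a), take $\alpha=\sigma$. Lemma 4(i) and (4) give $W_i(y+t^\alpha)\le V_i$, and the claim follows from (5) and (9).

This proves (7) when $c>o(1/4)/8$. From now on assume $c\le o(1/4)/8$. Then $c_j\le o(1/4)/2$ for all $j$, all $r_i$ vanish, and $y=z$. Let $\alpha$ be as in Lemma 5. Since $\varphi(s/16)\gtrsim\varphi(s)$,
$$\varphi(h)\,\alpha(0,n]\lesssim Dc. \tag{10}$$

*Step 2: the durations are independent, or Assumption 3(a) holds.* Lemma 4(iii) applies to every $j$. Thus (7) follows from (5), (10) and Lemma 5 with $t=t^\alpha$.

*Step 3: the durations are correlated and Assumption 3(b) holds.* Here enlarging the buffer could be expensive, so we first reduce it and then use Lemma 1. Put $H_0=0$ and
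$$\tau_j=\min\{\sigma_j,H_{j-1}+8\alpha_j\},\qquad H_j=H_{j-1}+8\alpha_j-\tau_j\ge0 .$$
Then $\tau(0,n]\le8\alpha(0,n]$. Call $j$ *reduced* if $\tau_j<\sigma_j$. A reduced index has $H_j=0$ and $\sigma_j\le s/16$. It also has $w_j=0$, because $\sigma_j>0$.

Let $x'=x-\sigma+\tau$. Since $x'\le x$, no idle time increases. Let $K$ be the number of indices $j$ with $W_j\ge1/4$, and let $Z$ be given by Lemma 5 with $t=8\alpha$. We claim that
$$W_i(x')\le W_i+Z',\qquad\text{where }Z'=Z+sK. \tag{11}$$
Given $(k,i]$, let $l$ be its last reduced index with $W_l<1/4$, or $l=k$ if there is none. Then $(p-x')(l,i]\le W_i+sK$. If $l>k$, then $H_l=w_l=V_l=0$, and
$$x'(k,l]=(z+\tau)(k,l]+w_k\ge(y+8\alpha)(k,l].$$
Lemma 5 gives $(p-x')(k,l]\le Z$, which proves (11). Since $EK\lesssim c$, we have $EZ'\lesssim sc$. As $Z'\le2ns$, convexity gives $nE[Z'+o(Z')]\lesssim(ns+o(ns))c$.

Obtain $x''$ from $x'$ by postponing appointment $i+1$ by $w_i$ whenever $w_i<s$. In scenario $z$, the schedule $x'$ has waits $w_i$ and idle times $\tau_i$, so the postponement changes no start time. It only removes the waits below $s$. By (8)–(10), the interpolated cost of $x''$ in this scenario is $\lesssim Dc$.

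In any other scenario, each appointment and start time moves later by at most $s$. The idle times of $x''$ are thus at most $I_i+s$, and its waits are at most $W_i+Z'+s$. By (8) and (9), its interpolated cost is $\lesssim Df(x,p)+ns+n(Z'+o(Z'))$.

Lemma 4(ii) gives $P(p\ne z)\lesssim c$. Hence $\hat g(x'')\lesssim(D+ns+o(ns))c$, and Lemma 1 yields (7). □

For i.i.d. durations we do not round $x$. We use it to bound the tail of the duration distribution and then build a new schedule.

**Proof of the upper bound on $\Gamma_{\rm iid}$:** Let $\gamma=c/n$. By Lemma 1 and (8), $\mathrm{OPT}_h\lesssim c+n$. We may therefore assume that $\gamma$ is below a sufficiently small constant depending on $\kappa$. Define $s$ by $u(s)=\gamma$. Then $\gamma\le s\le(\kappa\gamma)^{1/\log_2\kappa}$, so $s$ is small too.

*Step 1: a tail bound.* Choose $j^*$ with $c_{j^*}\le4\gamma$ and put $\mu=y_{j^*}$. The durations are identically distributed, so Lemma 4 gives
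$$E|p_1-\mu|\lesssim\gamma,\qquad E\,u((\mu-p_1)^+)\lesssim\gamma,\qquad\sum_j|y_j-\mu|\lesssim c. \tag{12}$$
The last bound uses $|y_j-\mu|\le E|p_j-y_j|+E|p_j-\mu|$.

Let $\xi_j=(p_j-\mu)^+$ and $d_j=(\mu-p_j)^++|y_j-\mu|+4\sigma_j$. Lemma 4(i) gives $\xi(J)\le V_i+d(J)$ for $J=(k,i]$. Jensen's inequality gives $\sigma(0,n]\le ns$. Hence $E\,d(0,n]\le Cns$ for a constant $C$ depending only on $\kappa$.

Fix $\lambda\in\{1,2,4,\dots\}$, and put
$$\pi_\lambda=P(\xi_1\ge\lambda),\qquad\ell_\lambda=\min\{\lceil n/2\rceil,\lfloor\lambda/(16Cs)\rfloor\}.$$
Since $s$ is small, $\ell_\lambda\asymp\min\{n,\lambda/s\}$. There are at least $n/2$ intervals of length $\ell_\lambda$, and their values $E\,d(J)$ sum to at most $\lambda n/16$. So at least $n/4$ of them have $E\,d(J)\le\lambda/4$, and hence $P(d(J)\le\lambda/2)\ge1/2$.

For such an interval $J=(k,i]$, the events $\{d(J)\le\lambda/2\}$ and $\{\max_{j\in J}\xi_j\ge\lambda\}$ are both increasing in $p$. Together they imply $V_i\ge\lambda/2$. By the inequality of Harris [1960], two increasing events in independent variables occur together with probability at least the product of their probabilities. Thus $P(V_i\ge\lambda/2)\ge\frac14\min\{1,\ell_\lambda\pi_\lambda\}$. Summing over these intervals,
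$$\min\{1,\ell_\lambda\pi_\lambda\}\le\frac{16}n\sum_iP(V_i\ge\lambda/2).$$
The right side is $\lesssim\gamma$, so it is below $1$ and the minimum equals $\ell_\lambda\pi_\lambda$.

Multiply by $o(\lambda)$ and sum over the powers of two. By convexity, $\sum_{\lambda\le2V_i}o(\lambda)\le2\,o(2V_i)$. We get $\sum_\lambda o(\lambda)\ell_\lambda\pi_\lambda\lesssim\gamma$, and therefore
$$E\big[o(\xi_1)\min\{n,\xi_1/s\}\big]\lesssim\gamma. \tag{13}$$

*Step 2: a grid schedule.* Let $\eta=h\lceil s/h\rceil\le1$ and $M=\sqrt{\varphi(\eta)/\varphi(s)}\ge1$. Then $M\gamma=\sqrt{\varphi(\eta)s\gamma}\le\sqrt\gamma$. If $s\le h$, then $M=\sqrt{D(s)}$. If $s>h$, then $\eta\le2s$ and $M\lesssim1$. It therefore suffices to prove $\mathrm{OPT}_h\lesssim(1+\min\{M,ns\})c$.

Suppose $ns\le M$, and use the constant allowance $\mu$. By (12), its expected underage cost is $\lesssim c$. Each wait is at most $\xi(0,n]$. By (13), $nE\,o(\xi_1)\lesssim\max\{1,ns\}\gamma\le1$. Lemma 3 applies and shows that the expected overage cost is $\lesssim(1+ns)c$.

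Suppose $ns>M$. Split $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'=\xi_j\mathbf 1\{\xi_j\le ns\}$. By (13),
$$E[\xi_1'\,o(\xi_1')]\lesssim s\gamma,\qquad nE\,o(\xi_1'')\lesssim\gamma .$$
Let $\rho=s/M$. Then $E\xi_1'\lesssim s\gamma\le\rho\sqrt\gamma$, so Lemma 2 applies to $\xi'$. Use the random grid allowances $\mu+t_j$, with $t_j$ as in that lemma.

The expected underage cost is $\lesssim c+n\rho\varphi(\eta)=c+Mc$. The $j$th wait is at most $Q_j+\xi''(0,n]$. By Lemmas 2 and 3, the expected overage cost is $\lesssim ns\gamma/\rho+n\gamma=Mc+c$. Some realization of $t$ therefore gives a schedule of cost $\lesssim Mc$. This completes the proof of Theorem 1. □

## 5 Fine Grids and Job-Dependent Costs

In this section we drop Assumptions 2 and 3. We say that a cost function $F$ has *degree at most* $\beta$ if $F(\lambda v)\le\lambda^\beta F(v)$ for all $\lambda\ge1$ and $v\ge0$. This includes polynomials of degree at most $\beta$ with nonnegative coefficients.

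**Theorem 2.**

(i) If all $u_i$ and $o_i$ have degree at most $\beta$, then $\mathrm{OPT}_h\le(1+nh)^\beta\,\mathrm{OPT}$.

(ii) If $u_i(v)=v^a$ and $o_i(v)=v^b$ with $a>1$ and $b\ge1$, then $\Gamma_{\rm iid}-1\gtrsim\min\{1,nh\}$.

Consequently, for the costs in (ii), all three gaps are $1+\Theta(nh)$ when $nh\le1$.

**Proof.** (i) The fractional parts of $A_1=0,\dots,A_{n+1}$ cut $[0,1]$ into at most $n+1$ pieces, of lengths $\ell_k$. Extend this partition periodically. Every start and completion time is congruent modulo $1$ to an appointment time. Hence each wait or idle period consists of whole pieces, say $N_k$ copies of piece $k$, and has length $\sum_kN_k\ell_k$.

Given nonnegative numbers $\ell_k'$ that sum to $1$, there is a time change that gives piece $k$ the length $\ell_k'$. It turns $\sum_kN_k\ell_k$ into $\sum_kN_k\ell'_k$.

The numbers $h\lfloor(1+nh)\ell_k/h\rfloor$ sum to more than $1-h$, hence to at least $1$. Decrease them in steps of $h$ until they sum to $1$, and use them as $\ell_k'$. The new schedule is on the grid, and no wait or idle time grows by a factor above $1+nh$.

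(ii) Let $\eta=\min\{h,1/n\}$. Let the durations be i.i.d. Bernoulli with mean $q=\epsilon\eta^{a-1}/n^2$, where $\epsilon\le1/2$ is a constant to be chosen. Put $N=p(0,n]$. Then $P(N=0)\ge1/2$, and $EN^b\lesssim nq$ by Lemma 3. In particular, $g(0)\lesssim\eta^{a-1}$.

Compare a grid schedule $x\ge0$ of total allowance $X$ with the zero schedule. Each wait falls by at most $X$, so the expected overage cost falls by at most $nbX\,EN^b\lesssim\epsilon\eta^{a-1}X$. The expected underage cost rises from $0$ to at least $h^{a-1}X/2$. For sufficiently small $\epsilon$, therefore, $\mathrm{OPT}_h=g(0)$.

Now use the constant allowance $\delta\eta$, where $0<\delta<1$. No wait increases, and the underage cost is at most $n(\delta\eta)^a$. With probability at least $q/2$, job $j$ is the only job of duration $1$. In that scenario the cost of $W_i$ falls by at least $\delta\eta(i-j+1)$ for each $i\ge j$. Summing over $j\le i$,
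$$\mathrm{OPT}_h-\mathrm{OPT}\ge\frac{q\delta\eta n^3}{12}-n(\delta\eta)^a=\Big(\frac{\epsilon\delta}{12}-\delta^a\Big)n\eta^a .$$
Take $\delta^{a-1}=\epsilon/24$. The right side is then $\gtrsim n\eta\cdot\mathrm{OPT}_h$. □

Finally, we consider integer schedules when the costs vary between jobs. Part (ii) below covers the P-uniform costs of Ge et al. [2011] that have bounded degree.

**Theorem 3.** Let $h=1$ and $a,b\ge1$, and allow arbitrary joint distributions.

(i) The gap of the class in which every $u_i$ and $o_i$ is a nonnegative multiple of $v^a$ is exactly $(n+1)^{a-1}$.

(ii) Consider the class in which all $u_i$ are linear with a common slope and every $o_i$ has degree at most $b$. For every $n\ge2$, its gap lies between $2^{b-1}$ and $e2^{b+1}$.

**Proof.** (i) Use the pieces from the proof of Theorem 2. With probability $\ell_k^a/\sum_j\ell_j^a$, give piece $k$ length $1$ and all other pieces length $0$. A wait or idle time $v=\sum_kN_k\ell_k$ then becomes $N_k$. Its expected $a$th power is
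$$\frac{\sum_k(N_k\ell_k)^a}{\sum_j\ell_j^a}\le(n+1)^{a-1}v^a .$$

For tightness, let $p_1$ be uniform on $\{0,1\}$ and let all other durations be $0$. Take $u_i(v)=v^a$ for all $i$, $o_n(v)=v^a$, and $o_i=0$ for $i<n$. The constant allowance $1/(n+1)$ costs $(n+1)^{1-a}/2$. The zero schedule has $W_n=1$ when $p_1=1$. Every other nonnegative integer schedule has an idle time of at least $1$ when $p_1=0$. Hence $\mathrm{OPT}_1\ge1/2$.

(ii) Given a real schedule $x$, define $z,w,\sigma,r,y$ as in Section 4. Inequality (3) does not depend on the costs. Let $\lambda=2b+2$ and define $t$ by $t(0,i]=\lfloor\lambda\sigma(0,i]\rfloor$. Then $t(J)\ge\lfloor\lambda\sigma(J)\rfloor\ge\sigma(J)-1/\lambda$. By (3), the integer waits $W_i'$ of $y+t$ satisfy
$$W_i'\le W_i+\tfrac12+\tfrac1\lambda+r_i-w_i .$$

We claim that $(\frac12-\frac1\lambda)W_i'\le v:=\max\{W_i,w_i\}$. We may assume $W_i'\ge1$. If $r_i=0$, the claim follows from $v\ge W_i'-\frac12-\frac1\lambda$. If $r_i\ge1$, then $v\ge1/2$, which settles $W_i'=1$. For $W_i'\ge2$, use $v\ge W_i'-1-\frac1\lambda$. Thus $W_i'\le2(1+1/b)v$, and
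$$o_i(W_i')\le e2^b\,(o_i(W_i)+o_i(w_i)).$$

Next, $(y-p)(0,i]\le(x-p)(0,i]+\frac12\le I(0,n]+\frac12$. The left side is an integer, so it is at most $2I(0,n]$. By (2), the total idle time of $y+t$ is at most $2I(0,n]+\lambda\sigma(0,n]$. Since $\lambda\le e2^b$,
$$g(y+t)\le e2^b\,(g(x)+f(x,z))\le e2^{b+1}g(x).$$

For the lower bound, take $n=2$, $u_i(v)=v$, $o_1(v)=v^b$ and $o_2(v)=v^b/q$. Let $p=(0,1)$ with probability $q$ and $p=(1,0)$ otherwise. The schedule $(\frac12,\frac12)$ costs at most $2^{1-b}+q/2$. Every integer schedule $x\ge0$ costs at least $1-q$:

- if $x_1=0$, then $W_1=1$ in scenario $(1,0)$;
- if $x_2=0$, then $W_2\ge1$ in scenario $(0,1)$;
- otherwise the total idle time in scenario $(1,0)$ is at least $1$.

Now let $q\to0$. For $n>2$, append jobs with zero duration and zero overage cost. □

## 6 Final Remarks

We have determined, up to constant factors, how far the integrality theorem of Ge et al. [2011] extends as an approximation result under Assumptions 1–3. On a fixed grid, the loss is bounded exactly when the underage cost has positive slope at zero. For power costs with a superlinear underage cost, it grows polynomially, and the exponent depends on whether the durations are correlated, independent or i.i.d.

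The examples for Theorem 1 have highly predictable durations and a small optimal cost per job. A small cost per job is necessary, because $\mathrm{OPT}_h\lesssim\mathrm{OPT}+n$ under Assumptions 1 and 2. We leave open the exact constant in Theorem 3(ii), as well as the correlated and independent gaps for convex costs that satisfy neither part of Assumption 3.
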